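# Comparative Misspecification Aversion and Pure Self-Confirming Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which statistical distances a greater fear of model misspecification sustains more self-confirming behavior. Formenti (2026) defined Self-Confirming Equilibrium under Model Misspecification (SCEM), showed that it is not monotone in uncertainty aversion, and recovered monotonicity under assumptions that make the distance irrelevant to choice. We answer the question for smooth superlinear $\phi$-divergences and for pure equilibria sustained by single conjectures, allowing arbitrary continuous feedback. We give a necessary and sufficient condition for the equilibria of one divergence to contain those of another in every game. When only the multiplier of the divergence varies, the condition becomes an explicit one-variable test on $\phi$. The chi-square divergence and all other superlinear power divergences pass the test, whereas the Jeffreys divergence and the sum of relative entropy and chi-square fail it. The same test governs justifiable actions. For relative entropy the conclusion follows from the expected-utility theorems of Weinstein (2016) and Battigalli et al. (2016), which do not cover the other divergences. In finite games, monotonicity extends to smooth aggregation of conjectures with freely chosen priors and nondecreasing absolute ambiguity aversion. It fails for every divergence in our class if conjectures are aggregated by the maxmin rule, or if equilibrium play generates a random message.

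# Chapter 1. Introduction

This work determines when a stronger fear of misspecification enlarges the set of pure steady states of a game with partial feedback.

In a self-confirming equilibrium (Battigalli, 1987; Fudenberg and Levine, 1993), actions are optimal against conjectures that experience does not refute. Formenti (2026) lets players distrust their conjectures, in the manner of Cerreia-Vioglio et al. (2026). A player considers every alternative model and discounts it by its statistical distance from her conjecture. He finds that lowering this distance can destroy an equilibrium, even a pure one. His remedy combines observable payoffs with observationally consistent divergences, and under it the distance drops out of the criterion. We ask instead whether monotonicity can hold while the distance still matters, and for which distances. For smooth superlinear $\phi$-divergences and pure equilibria with single conjectures, we give a complete answer.

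The material is arranged as follows:

- Section 1.1 discusses earlier work, and Section 1.2 fixes notation.
- Chapter 2 states the results. The two characterizations are Theorems 2.5 and 2.7.
- Appendix A contains three auxiliary lemmas, and Appendix B the remaining proofs.

## 1.1 Comparative Statics, from Risk to Misspecification

### Risk and Ambiguity

An action is *justifiable* if it is a best reply to some belief. Weinstein (2016) proves that a concave transformation of utilities enlarges the sets of justifiable and rationalizable actions. Battigalli et al. (2016) prove this too, together with its analogue for the smooth ambiguity model of Klibanoff et al. (2005), by generalizing the Wald–Pearce duality lemma. In a pure self-confirming equilibrium, each action is justified by a belief on the profiles compatible with the observed message. Hence these equilibria also expand with risk aversion. Battigalli et al. (2015) obtain monotonicity in ambiguity aversion for mixed equilibria as well, provided payoffs are observable.

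Beyond these models, Epstein (1997) defines rationalizability for general classes of preferences. Whitmeyer (2025) has comparative statics that cover variational preferences, but he varies the payoffs rather than the attitude toward uncertainty.

### Misspecification

With one reference model and a $\phi$-divergence, a player has the divergence preferences of Maccheroni et al. (2006). For relative entropy, these rank actions as expected utility does after an exponential transformation (see Strzalecki, 2011). That case is therefore settled by the results above, and we claim no novelty for it. For other divergences the criterion is not linear in the conjecture, the Wald–Pearce lemma does not apply, and we know of no corresponding result.

We borrow several ideas. The dual formula for the criterion is the optimized certainty equivalent of Ben-Tal and Teboulle (2007). Worst-case models are read as local beliefs in Rigotti et al. (2008). Comparing agents by the gambles they accept, and by their risk tolerances, goes back to Yaari (1969) and Pratt (1964). Reweighting beliefs by a ratio of marginal utilities is familiar from expected utility theory.

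## 1.2 Mathematical Preliminaries and Notation

Let $S$ be a compact metrizable space, and give the set $\Delta(S)$ of Borel probabilities the weak* topology. We write $p\cdot u=\int u\,dp$. A *statistical distance* is a lower semicontinuous map $c:\Delta(S)^2\to[0,+\infty]$ that vanishes exactly on the diagonal. It is a *divergence* if $c(p,q)<+\infty$ implies $p\ll q$. The robust value of a continuous payoff $u$ at the conjecture $q$ is

$$W_c(u,q):=\min_{p\in\Delta(S)}\{p\cdot u+c(p,q)\},$$

and a minimizer is called a *worst-case model*.

**Definition 1.1.** A *generator* is a $C^2$ function $\phi:(0,\infty)\to\mathbb R$ with $\phi''>0$, $\phi(1)=\phi'(1)=0$, and $\phi'(x)\to\infty$ as $x\to\infty$. With $\phi(0):=\phi(0+)$, set

$$D_\phi(p,q):=\int\phi\Big(\frac{dp}{dq}\Big)\,dq\quad\text{if }p\ll q,\qquad D_\phi(p,q):=+\infty\quad\text{otherwise}.$$

These are the smooth superlinear $\phi$-divergences. They are jointly convex and lower semicontinuous (Liero et al., 2018, Section 2).

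Given a generator, put $m:=\phi'(0+)\in[-\infty,0)$. Let $\ell:\mathbb R\to[0,\infty)$ equal $(\phi')^{-1}$ on $(m,\infty)$ and zero elsewhere. Then $\ell$ is continuous and $\ell(0)=1$. On $(m,\infty)$ it is $C^1$ and increases strictly from $0$ to $\infty$. Define

$$F(z):=\sup_{x\ge0}\{xz-\phi(x)\}=\int_0^z\ell(t)\,dt,\qquad T(z):=\frac{\ell(z)}{\ell'(z)}\quad(z>m).$$

We call $T$ the *tolerance* of $\phi$, since $T(z)$ is the risk tolerance of the utility $y\mapsto-F(-y)$ at $y=-z$. Note that $T(\phi'(x))=x\phi''(x)$. For two generators $\phi_1,\phi_2$, we write $m_j,\ell_j,F_j,T_j,W_j$ for the associated objects.

**Example 1.2.** For $\gamma\ge1$, the power divergence $D^\gamma$ (Cressie and Read, 1984) has $\phi''(x)=x^{\gamma-2}$ and $T(z)=1+(\gamma-1)z$. Here $D^1$ is relative entropy, denoted $\mathrm{KL}$, and $D^2$ is half the chi-square divergence.

# Chapter 2. Comparative Misspecification Aversion

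We proceed in four stages. First, we identify the only action profiles at which monotonicity can hold for all payoffs. Second, we compare a player who fears misspecification with one who does not. Third, we compare two players who both fear it, beginning with arbitrary generators and then specializing to multiples of one generator. Fourth, we add ambiguity over conjectures.

## 2.1 Equilibria with Deterministic Feedback

We use the games with feedback $(G,f)$ of Formenti (2026). There are finitely many players. Player $i$ has a compact metrizable action set $A_i$, a continuous payoff $u_i$, and a feedback function $f_i$ from action profiles to a $\mathrm T1$ space of messages. We assume throughout that each section $f_i(a_i,\cdot)$ is continuous, which is automatic in finite games. Its fibers, called the *cells* of $a_i$, are then closed subsets of $A_{-i}$.

For a mixed profile $\alpha$, let $\mathcal O_i(a_i,\alpha_{-i})$ consist of the conjectures $q\in\Delta(A_{-i})$ that predict the same distribution of messages after $a_i$ as the product measure $\alpha_{-i}$. To each non-empty compact set $\mathrm Q$ of conjectures, the player attaches an aggregator $J_{\mathrm Q}$. This is a monotone functional on bounded Borel functions on $\mathrm Q$ that maps each constant function to its value. The profile $\alpha$ is a SCEM if every $a_i\in\operatorname{supp}\alpha_i$ maximizes

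$$b_i\longmapsto J_{\mathrm Q}\big(q\mapsto W_{c_i}(u_i(b_i,\cdot),q)\big)$$

for some such $\mathrm Q\subseteq\mathcal O_i(a_i,\alpha_{-i})$, which may depend on $a_i$.

We speak of a *single-conjecture* SCEM if every $\mathrm Q$ can be taken to be a singleton. This notion separates misspecification from ambiguity. It describes exactly the profiles that are SCEM for every choice of aggregators, because evaluation at a point of $\mathrm Q$ is itself an aggregator.

**Definition 2.1.** A profile $\alpha$ has *deterministic feedback* if, for all $i$ and $a_i\in\operatorname{supp}\alpha_i$, some cell of $a_i$ has $\alpha_{-i}$-probability one. We denote by $\mathcal E(G,f,\phi)$ the set of single-conjecture SCEM with deterministic feedback when all players use $D_\phi$.

If $C$ is that cell, then $\mathcal O_i(a_i,\alpha_{-i})=\Delta(C)$. Every pure profile has deterministic feedback. So does every profile under uninformative (constant) feedback, where $\mathcal E$ consists of the profiles supported on justifiable actions. The restriction in Definition 2.1 cannot be relaxed.

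**Theorem 2.2.** *Fix finite action sets, a feedback structure, and a profile $\alpha$ that does not have deterministic feedback. For every generator $\phi$ and all $0<\lambda_1<\lambda_2$, there are payoffs for which $\alpha$ is a single-conjecture SCEM under $\lambda_2D_\phi$, but is not a SCEM under $\lambda_1D_\phi$ for any aggregators.*

*Proof.* See Appendix B. $\square$

One case is easy. Suppose feedback is deterministic and payoffs are observable, so that $u_i(a_i,\cdot)$ is constant on each cell of $a_i$. Then every divergence assigns the same value to the equilibrium action, while a smaller divergence lowers the value of each deviation. This is the argument of Battigalli et al. (2015). The difficulty arises when the equilibrium action is itself uncertain, because its value may then fall by more than that of a deviation.

## 2.2 Comparison with Misspecification Neutrality

Our first comparison needs neither smoothness nor the form $D_\phi$.

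**Theorem 2.3.** *Let $S$ be finite and let $c$ be a jointly convex statistical distance. The following are equivalent.*

*(i) $c$ is a divergence.*

*(ii) For every finite menu $M\subseteq\mathbb R^S$ and every non-empty $C\subseteq S$, if $u$ maximizes expected utility on $M$ under some $p\in\Delta(C)$, then $u$ maximizes $W_c(\cdot,q)$ on $M$ for some $q\in\Delta(C)$.*

*Proof.* See Appendix B. $\square$

Thus, in a finite game with jointly convex divergences, every Bayesian self-confirming equilibrium with deterministic feedback is a SCEM. Formenti (2026, Section 2.4) proves this for pure Nash equilibria, where convexity is not needed. His counterexample to monotonicity uses a quadratic distance, which is not a divergence. By Theorem 2.3, every jointly convex distance of that kind loses some Bayesian best reply.

## 2.3 Comparative Statics with respect to the Divergence

To sustain an action after the divergence changes, we change the conjecture so that the action's worst-case model stays fixed. By Lemma A.1, this model has density $\ell_j(\eta_j-u)$ with respect to the conjecture, for a constant $\eta_j$. The next definition records the differences $\eta_1-\eta_2$ that can arise.

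**Definition 2.4.** Let $\phi_1,\phi_2$ be generators. The set $K$ of *matching shifts* consists of those $\kappa\in\mathbb R$ for which some finitely valued random variable $Z$ satisfies

$$Z>m_2,\qquad Z+\kappa>m_1,\qquad \mathbb E\,\ell_2(Z)=1,\qquad \mathbb E\,\frac{\ell_2(Z)}{\ell_1(Z+\kappa)}=1.$$

We say that $\phi_1$ is *strongly more averse* than $\phi_2$ if

$$T_1(z+\kappa)\le T_2(z)\quad\text{whenever }\kappa\in K,\ z>m_2,\ z+\kappa>m_1.$$

Taking $Z=0$ shows that $0\in K$.

**Theorem 2.5.** *For generators $\phi_1,\phi_2$, the following are equivalent.*

*(i) $\mathcal E(G,f,\phi_2)\subseteq\mathcal E(G,f,\phi_1)$ for every game with feedback $(G,f)$.*

*(ii) This inclusion holds for the pure profiles of all finite two-player games with uninformative feedback.*

*(iii) $\phi_1$ is strongly more averse than $\phi_2$.*

*(iv) For every compact metrizable $S$, continuous $u$, and $q\in\Delta(S)$, there is $q'\in\Delta(S)$ with $\operatorname{supp}q'\subseteq\operatorname{supp}q$ such that, for all continuous $h$,*

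$$W_1(u+h,q')-W_1(u,q')\le W_2(u+h,q)-W_2(u,q).\tag{2.1}$$

*Proof.* See Appendix B. $\square$

By (iv), one revision of the conjecture weakly reduces the gain from every deviation at once. Since (iv) concerns one player at a time, the inclusion also holds when different players have different pairs of generators satisfying (iii).

In a finite game, call an action *rationalizable* if it survives the iterated deletion of actions that are not robust best replies to any single conjecture on the surviving profiles of the opponents.

**Corollary 2.6.** *If $\phi_1$ is strongly more averse than $\phi_2$, then $D_{\phi_1}\le D_{\phi_2}$. Moreover, in every finite game, each action rationalizable under $D_{\phi_2}$ is rationalizable under $D_{\phi_1}$.*

*Proof.* See Appendix B. $\square$

The pointwise order on distances is the one used by Formenti (2026), following Ghirardato and Marinacci (2002). It compares players at constant payoffs, whereas (2.1) compares them at every payoff. Corollary 2.8 below shows that it is not sufficient: $\mathrm{KL}\le\chi^2$, yet no positive multiples of these two divergences have nested equilibrium sets in all games.

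## 2.4 Comparative Statics with respect to the Multiplier

Fear of misspecification is usually measured by the multiplier $\lambda$ in $\lambda D_\phi$, with a lower multiplier meaning greater fear. Define

$$\theta^*:=\inf_{k\in\mathbb R}\ \sup_{x>0}\ \big\{\phi'(x)-k\,x(x-1)\phi''(x)\big\}.$$

Taking $x=1$ shows that $\theta^*\in[0,+\infty]$.

**Theorem 2.7.** *For a generator $\phi$, the following are equivalent.*

*(i) $\mathcal E(G,f,\lambda_2\phi)\subseteq\mathcal E(G,f,\lambda_1\phi)$ for every game with feedback and all $0<\lambda_1<\lambda_2$.*

*(ii) For every $\theta$ with $\phi'(0+)<\theta<\theta^*$, the function*

$$x\longmapsto\frac{\phi'(x)-\theta}{x\,\phi''(x)}\tag{2.2}$$

*is nondecreasing on $(0,\infty)$.*

*If (ii) fails, then (i) fails at a pure profile of a finite two-player game with uninformative feedback.*

*Proof.* See Appendix B. $\square$

Condition (ii) has a classical reading. It says that the utility $y\mapsto-F(-y)$ has nondecreasing partial relative risk aversion (Menezes and Hanson, 1970) at each of the wealth levels $-\theta$. Lowering the multiplier magnifies all stakes around one such level, and the condition ensures that this makes the player more reluctant to deviate.

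**Corollary 2.8.**

*(i) If $T$ is concave, the conditions of Theorem 2.7 hold.*

*(ii) If $x^2\phi''(x)$ is nondecreasing, then $\theta^*=0$.*

*(iii) Let $\gamma_1,\gamma_2\ge1$ and $\lambda_1,\lambda_2>0$. The set $\mathcal E$ under $\lambda_1D^{\gamma_1}$ contains that under $\lambda_2D^{\gamma_2}$ in every game if and only if $\gamma_1=\gamma_2$ and $\lambda_1\le\lambda_2$.*

*Proof.* See Appendix B. $\square$

Part (i) also covers generators outside the power family. For instance, $\phi''(x)=1/(1+x)$ gives $T(z)=1-e^{-z}/2$. The next two examples show that familiar divergences can fail the test.

**Example 2.9 (Jeffreys).** The divergence $\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)$ has generator $(x-1)\log x$. If the condition held, then letting $\theta\uparrow0$ would show that

$$\frac{\phi'(x)}{x\phi''(x)}=-1+\frac{x(\log x+2)}{x+1}$$

is nondecreasing. But this function tends to $-1$ as $x\downarrow0$ and lies below $-1$ on $(0,e^{-2})$. Hence a greater fear can make a justifiable action unjustifiable.

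**Example 2.10 (Sums).** For $D^1+D^2$ we have $m=-\infty$ and $x\phi''(x)=1+x$. Dividing (2.2) by $|\theta|$ and letting $\theta\to-\infty$ gives the decreasing function $1/(1+x)$. The sum therefore fails the test, although both summands pass it.

## 2.5 Ambiguity over Structured Conjectures

We now restore the outer layer of the criterion. Let $g:\mathbb R\to\mathbb R$ be $C^2$ with $g'>0$. Call $\alpha$ a *smooth SCEM* for $(\phi,g)$ if every $a_i\in\operatorname{supp}\alpha_i$ maximizes

$$b_i\longmapsto\int g\big(W_{D_\phi}(u_i(b_i,\cdot),q)\big)\,\mu(dq)$$

for some prior $\mu$ on $\mathcal O_i(a_i,\alpha_{-i})$. This is Formenti's Bayesian criterion, with the prior treated as part of the belief, as in Battigalli et al. (2015).

**Theorem 2.11.** *Let $\phi_1$ be strongly more averse than $\phi_2$, and suppose that*

$$-\frac{g_1''(w')}{g_1'(w')}\ \ge\ -\frac{g_2''(w)}{g_2'(w)}\qquad\text{whenever }w'\ge w.$$

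*In a finite game, every smooth SCEM for $(\phi_2,g_2)$ with deterministic feedback is a smooth SCEM for $(\phi_1,g_1)$.*

*Proof.* See Appendix B. $\square$

For $g_1=g_2$, the second hypothesis is nondecreasing absolute ambiguity aversion. The theorem also covers Formenti's entropic specification, with distance $\lambda\mathrm{KL}$ and $g(w)=-e^{-w/\xi}$. Its pure equilibria in finite games expand when either $\lambda$ or $\xi$ falls. The maxmin aggregator behaves differently, even for relative entropy.

**Theorem 2.12.** *Let $J_{\mathrm Q}=\inf_{\mathrm Q}$ for every non-empty compact $\mathrm Q$. For every generator $\phi$ and all $0<\lambda_1<\lambda_2$, some $3\times3$ game with uninformative feedback has a pure SCEM under $\lambda_2D_\phi$ that is not a SCEM under $\lambda_1D_\phi$.*

*Proof.* See Appendix B. $\square$

## 2.6 Conclusions

The failure of monotonicity of SCEM has several separate sources: random messages, distances that are not divergences, the maxmin aggregator, and the shape of the divergence. Once the first three are set aside, Theorems 2.5 and 2.7 account exactly for the fourth among smooth superlinear $\phi$-divergences. We have not characterized the corresponding order for other statistical distances, and we do not claim that the hypotheses of Theorem 2.11 are necessary.

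# Appendix A

We gather here three lemmas needed in Appendix B. The first is the known dual formula (Ben-Tal and Teboulle, 2007), proved in the form we use.

**Lemma A.1.** *Let $\phi$ be a generator, $u$ continuous, and $q\in\Delta(S)$. Then*

$$W_{D_\phi}(u,q)=\max_{\eta\in\mathbb R}\Big\{\eta-\int F(\eta-u)\,dq\Big\}.\tag{A.1}$$

*The maximum is attained at the unique solution $\eta\in[\min u,\max u]$ of $\int\ell(\eta-u)\,dq=1$, and the unique worst-case model has $q$-density $\ell(\eta-u)$. The value is convex and continuous in $q$. If $u$ is not $q$-almost surely constant, then $W_{\lambda D_\phi}(u,q)$ is strictly increasing in $\lambda$.*

*Proof.* For every probability density $x$ and every $\eta$,

$$\int(xu+\phi(x))\,dq=\eta-\int\big(x(\eta-u)-\phi(x)\big)\,dq\ \ge\ \eta-\int F(\eta-u)\,dq,$$

with equality if and only if $x=\ell(\eta-u)$ almost surely. The map $\eta\mapsto\int\ell(\eta-u)\,dq$ is continuous and strictly increasing where positive. It is at most $1$ at $\min u$ and at least $1$ at $\max u$. This proves (A.1) and the claims about the optimizers.

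The objective in (A.1) is affine in $q$ and jointly continuous in $(\eta,q)$, and $\eta$ may be confined to a compact interval. Convexity and continuity follow.

Finally, let $\lambda_1<\lambda_2$ and let $p$ be the worst-case model under $\lambda_2D_\phi$. If $u$ is not almost surely constant, then $p\ne q$. Hence $W_{\lambda_1D_\phi}(u,q)\le p\cdot u+\lambda_1D_\phi(p,q)<W_{\lambda_2D_\phi}(u,q)$. $\square$

**Lemma A.2.** *Let $S$ be finite, $c$ a statistical distance, and $P\subseteq\Delta(S)$ compact. If $q\cdot h>0$ for all $q\in P$, then for all sufficiently small $\varepsilon>0$ we have $W_c(\varepsilon h,q)>0$ for all $q\in P$.*

*Proof.* The compact set $\{p:p\cdot h\le0\}\times P$ misses the diagonal, so $c\ge c_0>0$ on it. If $\varepsilon\|h\|_\infty<c_0$, then $\varepsilon p\cdot h+c(p,q)>0$ for all $p$ and all $q\in P$. The minimum over $p$ is attained, so it is positive. $\square$

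**Lemma A.3.** *Let $\phi_1$ be strongly more averse than $\phi_2$, and set $R_\kappa(z):=\ell_1(z+\kappa)/\ell_2(z)$ for $z>m_2$.*

*(a) $R_\kappa$ is nondecreasing for every $\kappa$ in the closure $\overline K$.*

*(b) $\phi_1''\le\phi_2''$ on $(0,1)$, and $\phi_1'\le\phi_2'$ on $[1,\infty)$.*

*(c) If $m_2$ is finite, so is $m_1$. In that case $\bar\kappa:=m_1-m_2\in\overline K$, and $\ell_1(z+\bar\kappa)\ge\ell_2(z)$ for all $z\in\mathbb R$.*

*Proof.* (a) For $\kappa\in K$, the continuous function $R_\kappa$ vanishes where $z+\kappa\le m_1$. Elsewhere its logarithmic derivative is $1/T_1(z+\kappa)-1/T_2(z)\ge0$. Pointwise limits extend the claim to $\overline K$.

(b) Fix $x\in(0,1)$, and put $z:=\phi_2'(x)$ and $d(x):=\phi_1'(x)-\phi_2'(x)$. We first show that $d(x)\in\overline K$. For large $w$, let $Z_w$ equal $w$ with probability $\varepsilon_w:=(1-x)/(\ell_2(w)-x)$, and equal $z$ otherwise. Then $\mathbb E\ell_2(Z_w)=1$, so $\varepsilon_w\ell_2(w)\le1$. For $\kappa$ near $d(x)$ it follows that

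$$\mathbb E\,\frac{\ell_2(Z_w)}{\ell_1(Z_w+\kappa)}\longrightarrow\frac{x}{\ell_1(z+\kappa)}\qquad(w\to\infty).$$

The limit is strictly decreasing in $\kappa$ and equals $1$ at $d(x)$. By the intermediate value theorem, there are matching shifts converging to $d(x)$.

By (a), the logarithmic derivative of $R_{d(x)}$ at $z$ is nonnegative, which says $x\phi_1''(x)\le x\phi_2''(x)$. Also $R_0(0)=1$, so $\ell_1\ge\ell_2$ on $[0,\infty)$. Equivalently, $\phi_1'\le\phi_2'$ on $[1,\infty)$.

(c) Since $R_0\le1$ on $(m_2,0]$, we have $\ell_1(m_2)=0$, so $m_1\ge m_2$. Thus $\bar\kappa=d(0+)\in\overline K$. Moreover $R_{d(x)}(\phi_2'(x))=1$, so $R_{d(x)}\ge1$ on $[\phi_2'(x),\infty)$. Letting $x\downarrow0$ gives $R_{\bar\kappa}\ge1$ on $(m_2,\infty)$. For $z\le m_2$ the inequality is trivial. $\square$

# Appendix B

The results of Chapter 2 are proved below in the order in which they were stated.

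**Proof of Theorem 2.2.** Choose $i$, $a_i\in\operatorname{supp}\alpha_i$, and a cell $C$ of $a_i$ with $0<\alpha_{-i}(C)<1$. Put $w_j:=W_{\lambda_jD_\phi}(\mathbf 1_C,\alpha_{-i})$, so that $w_1<w_2$ by Lemma A.1. Let $a_i$ pay $\mathbf 1_C$, let every other action of $i$ pay the constant $w_2$, and give the other players zero payoffs. (Here, as is needed for the statement, every player is taken to have at least two actions. A player without a choice imposes no equilibrium condition, so her feedback should be disregarded.)

Under $\lambda_2$, correct conjectures sustain $\alpha$. Every $q\in\mathcal O_i(a_i,\alpha_{-i})$ has $q(C)=\alpha_{-i}(C)$, so by (A.1) it gives $a_i$ the value $w_1$ under $\lambda_1$. Every aggregator therefore values $a_i$ at $w_1$ and any other action at $w_2$. $\square$

**Proof of Theorem 2.3.**

*Step 1: (i) implies (ii).* Let $u$ be optimal under $p^0\in\Delta(C)$. The function $W_c(u,\cdot)$ is finite, convex by joint convexity of $c$, and lower semicontinuous by compactness. A finite convex function on a simplex is upper semicontinuous (Rockafellar, 1970, Theorem 10.2), so $W_c(u,\cdot)$ is continuous. Hence

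$$P(q):=\{p:p\cdot u+c(p,q)\le W_c(u,q)\}$$

has a closed graph and non-empty convex values. By (i), $P(q)\subseteq\Delta(\operatorname{supp}q)$.

We adapt the classical argument that a face-preserving map of a simplex is onto. By Kakutani's theorem, the correspondence

$$(q,p)\longmapsto\Big(\operatorname*{argmax}_{r\in\Delta(C)}r\cdot(p^0-p)\Big)\times P(q)$$

has a fixed point $(q,p)\in\Delta(C)^2$. If $p\ne p^0$, the maximum is positive, so $p<p^0$ throughout $\operatorname{supp}q$. This contradicts $p(\operatorname{supp}q)=1$. Thus $p^0\in P(q)$, and for every $b\in M$,

$$W_c(b,q)\le p^0\cdot b+c(p^0,q)\le p^0\cdot u+c(p^0,q)=W_c(u,q).$$

*Step 2: (ii) implies (i).* Suppose $c(\bar p,\bar q)<\infty$ and $\bar p(S\setminus C)>0$, where $C:=\operatorname{supp}\bar q$ has $n$ elements. Choose $L$ with $L\bar p(S\setminus C)>c(\bar p,\bar q)$. Let $M$ consist of $u:=-L\mathbf 1_{S\setminus C}$, the zero payoff, and $b_s:=\varepsilon(1/n-\mathbf 1_{\{s\}})$ for $s\in C$. All have mean zero under the uniform distribution on $C$, so $u$ is a best reply to it.

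Let $q\in\Delta(C)$, and note that $W_c(u,q)\le0$. Put $\beta:=1/(2n)$. If $q_s\le\beta$ for some $s\in C$, then $W_c(b_s,q)>0$ by Lemma A.2, for a small $\varepsilon$ independent of $q$. Otherwise $q=\beta\bar q+(1-\beta)r$ with $r\in\Delta(C)$. Using the model $\beta\bar p+(1-\beta)r$ and joint convexity,

$$W_c(u,q)\le\beta\big(c(\bar p,\bar q)-L\bar p(S\setminus C)\big)<0=W_c(0,q).$$

In neither case is $u$ optimal. $\square$

**Proof of Theorem 2.5.** Clearly (i) implies (ii). To see that (iv) implies (i), apply (2.1) to each equilibrium action and its conjecture, with $u+h$ ranging over the deviations. The new conjecture remains in $\Delta(C)$ because the cell $C$ is closed. Steps 1–3 prove that (iii) implies (iv), and Steps 4–6 that (ii) implies (iii).

*Step 1: A statewise inequality suffices.* Assume (iii). Suppose first that $S=\operatorname{supp}q$ is finite. Let $\eta$ be the maximizer in (A.1) for $W_2(u,q)$, and put $z_s:=\eta-u_s$. We shall find $\kappa\in\mathbb R$ and $q'\in\Delta(S)$ such that, for every $s$,

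$$q_s'\,\ell_1(z_s+\kappa+t)-q_s\,\ell_2(z_s+t)\quad\text{is }\ge0\text{ for }t\ge0\text{ and }\le0\text{ for }t\le0.\tag{B.1}$$

Granting this, the case $t=0$ gives $\sum_sq_s'\ell_1(z_s+\kappa)=1$. So $\eta+\kappa$ is the maximizer in (A.1) for $W_1(u,q')$. Integrating (B.1) gives, for all real $t$,

$$q_s'\,[F_1(z_s+\kappa+t)-F_1(z_s+\kappa)]\ \ge\ q_s\,[F_2(z_s+t)-F_2(z_s)].$$

Therefore, by (A.1),

$$\begin{aligned}W_1(u+h,q')-W_1(u,q')&=\max_t\Big\{t-\sum_sq_s'\,[F_1(z_s+\kappa+t-h_s)-F_1(z_s+\kappa)]\Big\}\\&\le\max_t\Big\{t-\sum_sq_s\,[F_2(z_s+t-h_s)-F_2(z_s)]\Big\}\\&=W_2(u+h,q)-W_2(u,q).\end{aligned}$$

*Step 2: Construction of $\kappa$ and $q'$.* If $\kappa\in\overline K$, $z_s>m_2$, and $R_\kappa(z_s)>0$, then the choice

$$q_s':=q_s/R_\kappa(z_s)\tag{B.2}$$

satisfies (B.1). For $z_s+t>m_2$ this is Lemma A.3(a). If $m_2$ is finite, letting $z_s+t\downarrow m_2$ then gives $\ell_1(m_2+\kappa)=0$, so both terms vanish when $z_s+t\le m_2$.

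Suppose that $z_s>m_2$ for all $s$. On the half-line $\kappa>m_1-\min_sz_s$, the sum $\sum_sq_s/R_\kappa(z_s)$ decreases continuously from $+\infty$ to $0$. Choose the $\kappa$ at which it equals $1$. This is a matching shift, and (B.2) defines the required probability.

Suppose instead that $S_0:=\{s:z_s\le m_2\}$ is non-empty. Take $\kappa=\bar\kappa$ from Lemma A.3(c), and use (B.2) outside $S_0$. There $q_s'\le q_s$, so we can complete $q'$ to a probability with $q_s'\ge q_s$ on $S_0$. For $s\in S_0$ we have $z_s+\bar\kappa\le m_1$, so both terms in (B.1) vanish for $t\le0$. For $t\ge0$, (B.1) follows from $q_s'\ge q_s$ and $\ell_1(\cdot+\bar\kappa)\ge\ell_2$.

*Step 3: General $S$.* Take finitely supported $q_n\to q$ concentrated on $\operatorname{supp}q$, and let $q_n'$ be given by Step 2. A subsequence of $q_n'$ converges to some $q'\in\Delta(\operatorname{supp}q)$. For each $h$, inequality (2.1) passes to the limit by Lemma A.1.

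*Step 4: A test problem.* Suppose (iii) fails, so that $T_1(z_0+\kappa)>T_2(z_0)$ for some $\kappa\in K$ and some $z_0$ with $z_0>m_2$ and $z_0+\kappa>m_1$. Let the variable $Z$ of Definition 2.4 take the values $z_1,\dots,z_n$ with positive probabilities $\pi_1,\dots,\pi_n$. On $S:=\{1,\dots,n\}\cup\{s,s'\}$, define

$$u_k:=-z_k,\qquad u_s=u_{s'}:=-z_0,\qquad q^\varepsilon:=(1-2\varepsilon)\pi+\varepsilon(\delta_s+\delta_{s'}).$$

Let $\eta_\varepsilon$ solve $q^\varepsilon\cdot\ell_2(\eta-u)=1$. As $\varepsilon\downarrow0$, the left side converges to $\mathbb E\ell_2(Z+\eta)$, which crosses $1$ strictly at $\eta=0$. So $\eta_\varepsilon\to0$, and the worst-case model $p^\varepsilon$ has full support for small $\varepsilon$.

Next, the function $\eta'\mapsto p^\varepsilon\cdot(1/\ell_1(\eta'-u))$ is continuous and strictly decreasing where finite. Near $\kappa$ it converges to $\mathbb E[\ell_2(Z)/\ell_1(Z+\eta')]$, which crosses $1$ strictly at $\kappa$. So it equals $1$ at a unique point $\eta_\varepsilon'$, and $\eta_\varepsilon'\to\kappa$. Fix $\varepsilon$ so small that

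$$\tau_1:=T_1(z_0+\eta_\varepsilon')>T_2(z_0+\eta_\varepsilon)=:\tau_2,$$

and write $q:=q^\varepsilon$, $p:=p^\varepsilon$.

*Step 5: No $q'\in\Delta(S)$ satisfies (2.1) for all $h$.* Suppose $q'$ does, and denote the left and right sides of (2.1) by $\Gamma_1(h)$ and $\Gamma_2(h)$. Let $\eta'$ and $p'$ be the optimizers of Lemma A.1 for $W_1(u,q')$. Using $\eta'$ in (A.1) for $u+h$ gives

$$\Gamma_1(h)\ge-q'\cdot\big[F_1(\eta'-u-h)-F_1(\eta'-u)\big].\tag{B.3}$$

The right side is $p'\cdot h+o(\|h\|)$, while $\Gamma_2(h)\le p\cdot h$. Hence $p'=p$. It follows that $q'=p/\ell_1(\eta'-u)$, and so $\eta'=\eta_\varepsilon'$.

Now take $h=t(\mathbf 1_{\{s\}}-\mathbf 1_{\{s'\}})$. Since $q_s'=q_{s'}'$ and $q_s'\ell_1'(z_0+\eta')=p_s/\tau_1$, expanding (B.3) gives

$$\Gamma_1(h)\ge-p_st^2/\tau_1+o(t^2).$$

To bound $\Gamma_2(h)$, use the model $p-y(\delta_s-\delta_{s'})$ with $y:=p_st/\tau_2$. With $x:=p_s/\varepsilon$ we have $x\phi_2''(x)=\tau_2$, so

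$$\Gamma_2(h)\le-2yt+\varepsilon\big[\phi_2(x-y/\varepsilon)+\phi_2(x+y/\varepsilon)-2\phi_2(x)\big]=-p_st^2/\tau_2+o(t^2).$$

As $\tau_1>\tau_2$, this contradicts $\Gamma_1\le\Gamma_2$ for small $t\neq0$.

*Step 6: A finite game.* For each $q'$, choose $h$ violating (2.1) and put $b:=u+h-\Gamma_2(h)$. Adding a constant to a payoff adds it to the robust value, so

$$W_2(b,q)=W_2(u,q),\qquad W_1(b,q')>W_1(u,q').$$

By continuity the strict inequality persists near $q'$. By compactness of $\Delta(S)$, finitely many such payoffs $b^1,\dots,b^N$ suffice for all $q'$. Let player 1 choose among $u,b^1,\dots,b^N$, let player 2 choose in $S$ with zero payoffs, and let feedback be uninformative. The pure profile $(u,s)$ belongs to $\mathcal E(G,f,\phi_2)$ but not to $\mathcal E(G,f,\phi_1)$. $\square$

**Proof of Corollary 2.6.** Integrating Lemma A.3(b) from $1$ gives $\phi_1\le\phi_2$. The second claim follows by induction on the rounds of deletion, since Theorem 2.5(iv) does not enlarge the support of a conjecture. $\square$

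**Proof of Theorem 2.7.**

*Step 1: Reformulation.* For $\theta\in\mathbb R$ and $\rho\ge1$, write

$$z_\rho:=\theta+\rho(z-\theta),\qquad H(z):=\frac{z-\theta}{T(z)}.$$

Under the substitution $z=\phi'(x)$, $H$ is the function (2.2). Call a finitely valued $Z$ *admissible* if $Z>m$ and $\mathbb E\ell(Z)=1$. As long as $Z_\rho>m$, put $N(\rho):=\mathbb E[\ell(Z)/\ell(Z_\rho)]$. Then $N(1)=1$ and

$$\rho N'(\rho)=-\mathbb E\Big[\frac{\ell(Z)}{\ell(Z_\rho)}H(Z_\rho)\Big].\tag{B.4}$$

For $\rho>1$, let $\Theta_\rho$ be the set of $\theta$ for which some admissible $Z$ has $Z_\rho>m$ and $N(\rho)=1$.

The generator $\lambda_j\phi$ has $\ell_j(z)=\ell(z/\lambda_j)$ and $T_j(z)=\lambda_jT(z/\lambda_j)$. With $\rho=\lambda_2/\lambda_1$ and $\kappa=-(\lambda_2-\lambda_1)\theta$, we have $(\lambda_2z+\kappa)/\lambda_1=z_\rho$. So $\kappa$ is a matching shift exactly when $\theta\in\Theta_\rho$. By Theorem 2.5, (i) holds if and only if, for all $\rho>1$ and $\theta\in\Theta_\rho$,

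$$T(z_\rho)\le\rho\,T(z)\qquad\text{whenever }z,z_\rho>m.\tag{B.5}$$

Fix $\theta>m$. Inequality (B.5) says $|H(z_\rho)|\ge|H(z)|$, and $H$ has the sign of $z-\theta$. Hence (B.5) holds for all $\rho>1$ if and only if $H$ is nondecreasing. By iteration, it holds for all $\rho>1$ as soon as it holds for all $\rho$ close to $1$.

*Step 2: (ii) implies (i).* If $\theta^*$ is finite, (ii) extends to $\theta=\theta^*$ by taking limits. It therefore suffices to show that $m<\theta\le\theta^*$ whenever $\theta\in\Theta_\rho$. Let $Z$ be admissible with $Z_\rho>m$.

If $\theta\le m$, then $Z_\rho>Z$, so $N(\rho)<1$. If $\theta>\theta^*$, the definition of $\theta^*$ gives a $k$ with $H<k(\ell-1)$ on $(m,\infty)$. By (B.4),

$$\sigma N'(\sigma)>k\,(N(\sigma)-1)\qquad(1\le\sigma\le\rho).$$

Thus $\sigma^{-k}(N(\sigma)-1)$ is strictly increasing, and $N(\rho)>1$. In both cases $\theta\notin\Theta_\rho$.

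*Step 3: If $\mathbb E\psi(Z)\le0$ for all admissible $Z$, then $\psi\le k(\ell-1)$ on $(m,\infty)$ for some $k\in\mathbb R$.* Taking $Z=0$ gives $\psi(0)\le0$. For $m<z_-<0<z_+$, the admissible variable with these two values gives

$$\frac{\psi(z_+)}{\ell(z_+)-1}\le\frac{\psi(z_-)}{\ell(z_-)-1}.$$

Any $k$ between the supremum of the left side and the infimum of the right side will do.

*Step 4: For $m<\theta<\theta^*$, the mean $\mathbb EH(Z)$ takes both signs over admissible $Z$.* If it were never positive, Step 3 would give $H\le k(\ell-1)$. This reads $\phi'(x)-kx(x-1)\phi''(x)\le\theta$ for all $x$, contradicting $\theta<\theta^*$.

If it were never negative, Step 3 applied to $-H$ would give $H\ge k(\ell-1)$ for some $k$. Evaluating at a point of $(m,\min\{\theta,0\})$ shows that $k>0$. For large $z$ we would then have

$$\frac{\ell'(z)}{\ell(z)(\ell(z)-1)}\ge\frac{k}{z-\theta}.$$

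The left side is integrable at infinity and the right side is not, a contradiction.

*Step 5: (i) implies (ii).* Fix $\theta\in(m,\theta^*)$. By Step 4 and (B.4), there are two admissible variables such that, for all $\rho>1$ close to $1$, one has $N(\rho)<1$ and the other has $N(\rho)>1$. A suitable mixture of their laws is admissible and has $N(\rho)=1$. So $\theta\in\Theta_\rho$ for all such $\rho$, and $H$ is nondecreasing by Step 1.

The last assertion of the theorem follows from Theorem 2.5(ii). $\square$

**Proof of Corollary 2.8.** (i) For $\theta>m$ we have $z=\rho^{-1}z_\rho+(1-\rho^{-1})\theta$. Concavity and positivity of $T$ give (B.5) for all $\rho>1$.

(ii) Whether $x\ge1$ or $x<1$, the hypothesis gives

$$\phi'(x)=\int_1^x\frac{t^2\phi''(t)}{t^2}\,dt\le x^2\phi''(x)\Big(1-\frac1x\Big).$$

Take $k=1$ in the definition of $\theta^*$.

(iii) Sufficiency follows from (i), since $T$ is affine. Conversely, Theorem 2.5 and Lemma A.3(b) give $\lambda_1x^{\gamma_1-2}\le\lambda_2x^{\gamma_2-2}$ on $(0,1)$. Hence $\lambda_1\le\lambda_2$ and $\gamma_1\ge\gamma_2$. The inequality between first derivatives, as $x\to\infty$, gives $\gamma_1\le\gamma_2$. $\square$

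**Proof of Theorem 2.11.** Fix an equilibrium action, with payoff $u$, cell $C$, and prior $\mu$. Only finitely many integrals of continuous functions on $\Delta(C)$ matter. By Carathéodory's theorem we may therefore assume that $\mu$ has finitely many atoms $q_k$, with weights $\mu_k$.

Let $q_k'\in\Delta(C)$ be given by Theorem 2.5(iv), and put $w_k:=W_2(u,q_k)$ and $w_k':=W_1(u,q_k')$. Taking $h=-u$ in (2.1) shows that $w_k'\ge w_k$. By hypothesis, $t\mapsto g_1'(w_k'+t)/g_2'(w_k+t)$ is then nonincreasing. Integration gives

$$\frac{g_1(w_k'+t)-g_1(w_k')}{g_1'(w_k')}\le\frac{g_2(w_k+t)-g_2(w_k)}{g_2'(w_k)}\qquad(t\in\mathbb R).$$

Put $\mu_k':=\mu_k\,g_2'(w_k)/g_1'(w_k')$. For a deviation with payoff $b$, apply the last inequality with $t=W_2(b,q_k)-w_k$. Together with (2.1), it yields

$$\sum_k\mu_k'\big[g_1(W_1(b,q_k'))-g_1(w_k')\big]\le\sum_k\mu_k\big[g_2(W_2(b,q_k))-g_2(w_k)\big]\le0.$$

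The normalization of $\sum_k\mu_k'\delta_{q_k'}$ is the required prior. $\square$

**Proof of Theorem 2.12.** Write $W_j$ for the robust value under $\lambda_jD_\phi$. Player 2 chooses in $S=\{1,2,3\}$ and has zero payoffs. Fix $L>0$ with $2L<\lambda_1|m|$.

By (A.1), $W_j((L,L,-L),q)$ depends only on $q_3$. Call it $w_j(q_3)$. The function $w_j$ is convex and continuous, with $w_j(0)=L$ and $w_j(1)=-L$. Choose $t\in(0,1)$ with $w_2(t)=0$. Lemma A.1 gives $w_1(t)<0$, so $w_1<0$ on $[t,1]$ by convexity. Give player 1 the three payoffs

$$a=(0,L,-L),\qquad b=(0,2L,2L),\qquad e=\varepsilon\,(t,t,t-1).$$

Since $W_1(a,q)\le w_1(q_3)$, we have $q_3<t$ on the compact set $P:=\{q:W_1(a,q)\ge0\}$. By Lemma A.2, we may fix $\varepsilon>0$ such that $W_1(e,\cdot)>0$ on $P$.

Under $\lambda_2$, take $\mathrm Q=\{\delta_1,(0,1-t,t)\}$. The value of $a$ is $0$, and the values of $b$ and $e$ are at most $0$. So $(a,1)$ is a SCEM.

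Suppose that some $\mathrm Q$ makes $a$ optimal under $\lambda_1$, and write $V(\cdot):=\min_{q\in\mathrm Q}W_1(\cdot,q)$. Let $q\in\mathrm Q$ attain $V(b)$, and let $p$ be the worst-case model of $b$ at $q$. Then

$$W_1(a,q)\le p\cdot a+\lambda_1D_\phi(p,q)\le p\cdot b+\lambda_1D_\phi(p,q)=V(b)\le V(a)\le W_1(a,q).$$

Equality holds throughout. Hence $p=\delta_1$, and $p$ is also the worst-case model of $a$ at $q$. By Lemma A.1 and $2L<\lambda_1|m|$, that model has the same support as $q$. So $q=\delta_1$ and $V(a)=0$. But then $\mathrm Q\subseteq P$, which gives $V(e)>0=V(a)$, a contradiction. $\square$
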